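# THE CRITICAL DRIFT SPEED, UP TO CONSTANTS, FOR STABILIZING AUTOREGRESSIVE SYSTEMS WITH KNOWN INPUT GAIN

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast the unknown parameter of the system $y_k=\theta_k^\tau\varphi_k+u_{k-1}+v_k$ may move if feedback is to keep the output bounded under bounded noise. Here $y_k\in\mathbb R^m$, the regressor $\varphi_k$ consists of the last $p$ outputs, and the input gain is known. For all $m$ and $p$, the critical bound on the Frobenius norm of $\theta_k-\theta_{k-1}$ is shown to lie between two absolute constants times $1/(p\sqrt m)$. Below this range, an LMS-like regulator with probing and periodic least squares resets is stabilizing. It needs no prior bound on $\theta_k$ and no excitation assumption. Above this range, every deterministic feedback law diverges exponentially for some bounded parameter sequence. For a noise-free system whose parameter entries are independent Gaussian random walks, the critical standard deviation of the steps is of order $1/(mp)$.

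## § 1. Introduction

A main reason for studying tracking algorithms without stationarity or independence is to use them inside feedback loops. Guo (1990a) for the Kalman filter, and Chen, Guo and Zhang (1991) for LMS-like algorithms, bounded the tracking error in terms of the noise and the parameter variation. Both papers assume that the regressors are conditionally rich, and assumptions of this kind are still used in tracking theory (Guo, 1994; Jin, Zheng and Guo, 2026). In an adaptive loop, however, the regressors depend on the estimation error, which may suppress the very excitation needed to correct it. This leaves the question of how fast a drift can be followed when the loop must generate its own richness and stay stable while doing so.

Many theorems say that a sufficiently slow drift is tolerable (Kreisselmeier, 1986; Middleton and Goodwin, 1988; Guo, 1990b; Miller, 2017; Yu, Gupta and Wierman, 2023). Several cover unknown input coefficients, which we do not. They use prior bounds on the parameters, and the speed they allow depends on those bounds. For the system below, the usual analysis of the LMS regulator with projection on a ball of radius $R$ allows a speed of order $1/(Rp)$. Even for a stable system, $R$ can be exponentially large in the order $p$.

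Limits valid for all feedback laws are known for scalar first order systems (Meyn and Caines, 1987; Guo and Meyn, 1989; Xie and Guo, 2000) and for finite Markov jumps (Xue and Guo, 2001). Limits on open-loop identification of slowly varying systems were given by Zames, Lin and Wang (1994). We know of no matching bounds on the tolerable drift for systems of arbitrary order.

We consider the system

$$y_k=\theta_k^\tau\varphi_k+u_{k-1}+v_k,\qquad \varphi_k^\tau=[y_{k-1}^\tau\ \cdots\ y_{k-p}^\tau],\qquad k\ge0, \tag{1.1}$$

where $y_k,u_k,v_k\in\mathbb R^m$, $r\triangleq mp$, and $\theta_k\in\mathbb R^{r\times m}$ is unknown. Put $w_k=\theta_k-\theta_{k-1}$. We write $\|\cdot\|$ for the Euclidean (Frobenius) norm and $\|\cdot\|_{op}$ for the operator norm.

A *feedback law* gives $u_{k-1}$ as an arbitrary function of $y_{-p},\dots,y_{k-1}$. A speed $\delta$ is *tolerable* if one feedback law keeps $\{y_k\}$ bounded for every $\varphi_0$, every bounded $\{v_k\}$ and every $\{\theta_k\}$ with $\sup_k\|w_k\|\le\delta$. Let $\delta^*(m,p)$ be the supremum of the tolerable speeds. We prove that

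$$\frac{10^{-6}}{p\sqrt m}\le\delta^*(m,p)\le\frac{36}{p\sqrt m},\qquad\forall m,p\ge1. \tag{1.2}$$

Both inequalities have to deal with the shift structure of $\varphi_k$. For the first, a parameter error of norm $\varepsilon$ can have gain $\varepsilon\sqrt p$ at one frequency, and can cancel a probing signal there. Making this gain small at all frequencies would cost a factor $\sqrt p$ in speed. Instead we let the probing react to the prediction errors through Schur's interpolation algorithm. For the second, a regulator might keep the regressors close to a subspace, so that only a few directions need to be tracked. A determinant inequality shows that a suitable drift prevents this.

## § 2. Main Results

**Theorem 1.** Let $0<\Delta\le10^{-6}/\sqrt m$ and $N=165mp$.

(i) Given $R,\sigma\ge0$, there are a feedback law and on-line estimates $\hat\theta_k$ such that, whenever

$$\|\theta_0\|\le R,\qquad \|v_k\|\le\sigma,\qquad\sum_{i=k+1}^{k+p}\|w_i\|\le\Delta,\qquad\forall k\ge0, \tag{2.1}$$

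we have

$$\|\varphi_k\|\le K_1(1+\|\varphi_0\|)2^{-k/N}+K_2\sqrt p\,\sigma/\Delta,\qquad\forall k\ge0, \tag{2.2}$$

$$\|\theta_k-\hat\theta_k\|\le3500\,m\Delta,\qquad\forall k\ge k_0. \tag{2.3}$$

Here $K_2$ depends only on $m$, while $K_1$ and $k_0$ depend only on $m,p,\Delta,R,\sigma$.

(ii) There is a single feedback law which keeps $\{y_k\}$ bounded whenever (2.1) holds for some finite $R$ and $\sigma$.

**Theorem 2.** Let $\delta\ge36/(p\sqrt m)$, $v_k\equiv0$ and $\varphi_0\ne0$. For every feedback law there is a sequence $\{\theta_k\}$ with $\|w_k\|\le\delta$ and $\|\theta_k\|\le mp\delta/2$ for which

$$\limsup_{k\to\infty}\|y_k\|^{1/k}>\left(\frac{\delta p\sqrt m}{36}\right)^{1/p}\ge1. \tag{2.4}$$

Theorem 1 with $\Delta=p\delta$ and Theorem 2 give (1.2).

**Remark 1.** At $\delta=36/(p\sqrt m)$ the parameters in Theorem 2 stay in a ball of radius $18\sqrt m$. Prior knowledge that $\theta_k$ lies in this ball, or a larger one, therefore changes the critical speed by at most an absolute factor.

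**Remark 2.** With $\Delta=p\delta$, the bound (2.3) has the best possible order. Run any law with $\theta\equiv0$, fix $k\ge r$, and take unit vectors $x\perp\varphi_{k-r+1},\dots,\varphi_{k-1}$ and $q\in\mathbb R^m$. The two paths $\theta_i=\pm\delta(i-k+r)^+xq^\tau$ produce the same data before time $k$. For one of them, any estimate of $\theta_k$ from these data has error at least $mp\delta$.

The method of Theorem 2 also applies to the random walk model, where the parameter process does not depend on the feedback law.

**Theorem 3.** Let $v_k\equiv0$ and $\varphi_0\ne0$, and let the entries of $\theta_0,w_1,w_2,\dots$ be independent $N(0,\eta^2)$ variables, $\eta>0$.

(i) If $\eta\le0.8/(mp)$, then $y_k\to0$ exponentially fast a.s. under the law $u_{k-1}=-\hat\theta_k^\tau\varphi_k$, where $\hat\theta_0=0$, $P_0=I$ and

$$\hat\theta_{k+1}=\hat\theta_k+\frac{P_k\varphi_k(y_k-u_{k-1}-\hat\theta_k^\tau\varphi_k)^\tau}{\varphi_k^\tau P_k\varphi_k},\qquad P_{k+1}=P_k-\frac{P_k\varphi_k\varphi_k^\tau P_k}{\varphi_k^\tau P_k\varphi_k}+I. \tag{2.5}$$

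(ii) If $\eta\ge18/(mp)$, then $\limsup\|y_k\|^{1/k}>1$ a.s. under every Borel feedback law.

The regulator of Theorem 1 rests on the following lemma. It says that a strictly causal correction can turn any disturbance of small energy into a signal with a bounded Toeplitz matrix. For $z_0,\dots,z_n\in\mathbb R^m$, let $T_n$ be the $m(n+1)\times(n+1)$ matrix whose $(i,j)$ block is $z_{i-j}$ for $i\ge j$ and zero otherwise.

**Lemma 1.** There are functions $\hat z_n=\hat z_n(z_0,\dots,z_{n-1})$, with $\hat z_0=0$, such that $\|T_n\|_{op}<1$ whenever $z_i=\hat z_i+\zeta_i$ for $i\le n$ and $\sum_{i\le n}\|\zeta_i\|^2\le1/4$.

The vector $\hat z_n$ is the central extension of Schur (1917), in the matrix form of Parrott (1978) and Davis, Kahan and Weinberger (1982).

We now describe one *cycle* of the regulator, with time counted from its beginning. Set

$$\varepsilon=1/16,\qquad B=33m,\qquad N=5Bp,\qquad\Omega=\{2\pi l/p:\ 0\le l<p\}\pmod{2\pi}. \tag{2.6}$$

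The cycle starts from an estimate $\hat\theta_0$ and a level $\Lambda>0$. For $0\le k<N$ it runs the LMS-like recursion

$$\hat\theta_{k+1}=\hat\theta_k+\frac{\varphi_k\xi_k^\tau}{M_k^2},\qquad\xi_k=y_k-u_{k-1}-\hat\theta_k^\tau\varphi_k,\qquad M_k=\max\{\Lambda,\|\varphi_k\|\}, \tag{2.7}$$

and applies

$$u_{k-1}=-\hat\theta_k^\tau\varphi_k+c_k,\qquad\text{so that}\qquad y_k=c_k+\xi_k. \tag{2.8}$$

In the last $Bp$ steps $c_k=0$. The first $4Bp$ steps form $B$ blocks of length $4p$, beginning at $t_j=4p(j-1)$.

Before block $j$ we choose real unit vectors $q_{j,\omega}=q_{j,-\omega}\in\mathbb R^m$, $\omega\in\Omega$, as in Lemma 2 below, and put

$$a_j=M_{t_j},\qquad s_n=\frac1p\sum_{\omega\in\Omega}q_{j,\omega}\mathrm e^{\mathrm i\omega n}. \tag{2.9}$$

The sequence $s_n$ is real and $p$-periodic, with energy $1$ per period. Within the block let $\zeta_n=\xi_{t_j+n}/(\varepsilon a_j)$ and $z_n=\hat z_n+\zeta_n$, and take

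$$c_{t_j+n}=\begin{cases}a_j(s_n+\varepsilon\hat z_n),&\text{if }\sum_{i<n}\|\zeta_i\|^2\le1/4,\\0,&\text{otherwise.}\end{cases} \tag{2.10}$$

The block is *good* if $\sum_{i<4p}\|\zeta_i\|^2\le1/4$. By Lemma 1, on a good block

$$y_{t_j+n}=a_j(s_n+\varepsilon z_n),\quad0\le n<4p,\qquad\|T_{4p-1}\|_{op}<1. \tag{2.11}$$

Let $I_j=\{t_j+p,\dots,t_j+4p-1\}$. At the end of the cycle we minimize

$$Q(\vartheta)=B\sum_{j<B}\|\vartheta_{j+1}-\vartheta_j\|^2+\sum_{j\ \rm good}a_j^{-2}\sum_{k\in I_j}\|y_k-u_{k-1}-\vartheta_j^\tau\varphi_k\|^2 \tag{2.12}$$

over $\vartheta_1,\dots,\vartheta_B\in\mathbb R^{r\times m}$. The cycle returns the first component $\hat\vartheta_1$ of the minimizer of least norm.

**Lemma 2.** On every good block,

$$\sum_{k\in I_j}\varphi_k\varphi_k^\tau\le4a_j^2I. \tag{2.13}$$

Moreover, the $q_{j,\omega}$ can be chosen from the data preceding block $j$ so that the following holds. If at least $32m$ blocks are good, then for all $x_1,\dots,x_B\in\mathbb R^r$,

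$$\|x_1\|^2\le100\Big\{B\sum_{j<B}\|x_{j+1}-x_j\|^2+\sum_{j\ \rm good}a_j^{-2}\sum_{k\in I_j}|x_j^\tau\varphi_k|^2\Big\}. \tag{2.14}$$

For $x_1=\dots=x_B$, inequality (2.14) is the deterministic richness condition, with a constant independent of $m$ and $p$. The general case also excludes errors that hide by moving slowly.

**Lemma 3.** Let $0<\Delta\le10^{-6}/\sqrt m$, and let $v_k,w_k$ satisfy (2.1). If $\Lambda\ge\sqrt p\,\sigma/\Delta$ and $\|\theta_0-\hat\theta_0\|\le100B\Delta$, then

$$\max_{k<N}\|\theta_k-\hat\theta_k\|\le106B\Delta,\qquad\|\theta_N-\hat\vartheta_1\|\le50B\Delta, \tag{2.15}$$

$$\max_{k\le N}M_k\le6^BM_0,\qquad M_N\le\max\{M_0/4,\ 2^m\Lambda\}. \tag{2.16}$$

The last lemma is used for Theorems 2 and 3. Let $J=\lceil r/2\rceil$, and let $H=(h_{n,j})$ be a real $r\times J$ matrix. For $j\le n\le r$, fit column $j$ to columns $1,\dots,j-1$ by least squares on rows $1,\dots,n-1$, taking the coefficients of least norm. Let $\rho_{n,j}$ be $h_{n,j}$ minus the value this fit predicts for row $n$. In particular $\rho_{n,1}=h_{n,1}$.

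**Lemma 4.** There are weights $\pi_{n,j}\ge0$, depending only on $r$, with $\sum_{n=j}^r\pi_{n,j}=1$ for each $j\le J$, such that whenever all $\rho_{n,j}\ne0$,

$$\log\det(H^\tau H)\ge J\log\frac r{8\mathrm e}+2\sum_{n,j}\pi_{n,j}\log|\rho_{n,j}|. \tag{2.17}$$

The four lemmas are proved in Section 4.

## § 3. Proof of Theorems

**Proof of Theorem 1.** (i) Lemma 3 needs a good initial estimate. We obtain one by gradually removing a discount factor, a device used for time-invariant systems by Perdomo, Umenberger and Simchowitz (2021).

For $\lambda\ge1$ and a starting time $t$, multiply $y_k$, $u_{k-1}$ and $v_k$ by $\lambda^{t-k}$. The scaled signals satisfy (1.1) with parameter $\Gamma_\lambda\theta_k$, where

$$\Gamma_\lambda=\operatorname{diag}(\lambda^{-1}I_m,\dots,\lambda^{-p}I_m).$$

For $k\ge t$, the bounds on the noise and the variation in (2.1) remain true.

Put $\lambda_n=2^{(n_0-n)^+/p}$, with $n_0$ so large that $R/\lambda_0\le100B\Delta$. On $[nN,(n+1)N)$ run one cycle on the signals scaled with $\lambda_n$ and $t=nN$, at the level

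$$\Lambda_n=\sqrt p\,\sigma/\Delta+2^{-n}.$$

Start cycle $0$ from the estimate $0$. Start cycle $n+1$ from $\Gamma_{\lambda_{n+1}}\Gamma_{\lambda_n}^{-1}\hat\vartheta_1$, where $\hat\vartheta_1$ is returned by cycle $n$.

Since $\|\Gamma_{\lambda_{n+1}}\Gamma_{\lambda_n}^{-1}\|_{op}\le2$, it follows from (2.15) by induction that Lemma 3 applies to every cycle. There is no scaling after $k_0=n_0N$, so (2.15) gives (2.3).

By (2.16), $\|\varphi_k\|\le K(1+\|\varphi_0\|)$ for $k\le k_0$, with $K$ depending only on $m,p,\Delta,R,\sigma$. For $n\ge n_0$, (2.16) gives

$$\|\varphi_{(n+1)N}\|\le\tfrac14\|\varphi_{nN}\|+2^m\Lambda_n,\qquad\max_{0\le k\le N}\|\varphi_{nN+k}\|\le6^B(\|\varphi_{nN}\|+\Lambda_n).$$

These inequalities imply (2.2).

(ii) Let $i_k$ be the least integer $i\ge0$ such that some pair of sequences $(\theta,v)$ satisfying (2.1) with $R=\sigma=2^i$ agrees with the data before time $k$. The sequence $i_k$ is nondecreasing and bounded. At $k=0$, and whenever $i_k$ changes, restart the law of part (i) with $\sigma=2^{i_k}$ and $R=2^{i_k}+k\Delta$.

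After the last restart, every finite part of the trajectory is also produced by a pair $(\theta,v)$ satisfying the assumptions of the restarted law. The bound (2.2) is uniform over such pairs, so $\{y_k\}$ is bounded.

Q.E.D.

**Proof of Theorem 2.** We first construct the outputs, and then a parameter sequence that produces them. Defining a system along the Gram–Schmidt directions of its own trajectory is a familiar idea in lower bounds; see Chen and Hazan (2021).

For $t\le k$, let $d_{k,t}$ be the norm of the component of $\varphi_k$ orthogonal to $\varphi_t,\dots,\varphi_{k-1}$. Let $b_{k,t}$ be this component normalized, or zero if it vanishes. Put

$$\alpha=\frac\delta{2\sqrt{mJ}},\qquad\mathcal T_k=\{t\ge0:\ k-J<t\le k\}.$$

With vectors $\nu_k\in[-1,1]^m$ to be chosen, and $u_{k-1}$ given by the feedback law, define recursively

$$y_k=u_{k-1}+\alpha\sum_{t\in\mathcal T_k}\sum_{i=t}^k\nu_i\,b_{i,t}^\tau\varphi_k. \tag{3.1}$$

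Once all outputs are defined, set

$$W_t=\alpha\sum_{i=t}^{t+J-1}b_{i,t}\nu_i^\tau,\qquad\theta_k=\sum_{t\in\mathcal T_k}W_t.$$

Since $b_{i,t}\perp\varphi_k$ for $t\le k<i$, equation (3.1) is (1.1) for this parameter sequence. By orthogonality, $\|W_t\|\le\alpha\sqrt{mJ}=\delta/2$. Hence $\|w_k\|\le\delta$ and $\|\theta_k\|\le J\delta/2\le mp\delta/2$.

We now choose the $\nu_k$. Equation (3.1) has the form

$$y_k=y_k^\circ+A_k\nu_k,\qquad A_k=\alpha\sum_{t\in\mathcal T_k}d_{k,t}, \tag{3.2}$$

where $y_k^\circ$ and $A_k$ are determined by $\nu_0,\dots,\nu_{k-1}$. Note that $\alpha\|\varphi_k\|\le A_k\le\alpha J\|\varphi_k\|$.

For $t\ge p$, let $H^t$ have columns $\varphi_t,\dots,\varphi_{t+J-1}$, each with its $p$ blocks listed from oldest to newest. Let $\rho^t_{n,j}$ be the errors of Lemma 4 for $H^t$. The $(n,j)$ entry of $H^t$ is a coordinate of $y_{t+j-1-\ell_n}$, where

$$\ell_n=p+1-\lceil n/m\rceil\in\{1,\dots,p\}.$$

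Put

$$Z^t_{n,j}=\log^+\big(A_{t+j-1-\ell_n}/|\rho^t_{n,j}|\big).$$

Choose the scalar coordinates of $\nu_0,\nu_1,\dots$ one at a time. In this order, the $(n,j)$ entry of $H^t$ is fixed after every other entry of the upper left $n\times j$ submatrix. Thus the current coordinate $\nu$ is attached to finitely many triples $(t,n,j)$. For each of them $Z^t_{n,j}=\log^+(1/|\nu-c|)$, with a number $c$ that is already known. For every real $c$,

$$\frac12\int_{-1}^1\log^+\frac1{|\nu-c|}\,d\nu\le1.$$

So $\sum\pi_{n,j}Z^t_{n,j}\le\sum\pi_{n,j}$ on a set of $\nu$ of positive measure, the sums being over the attached triples. Choose $\nu$ in this set, avoiding the finitely many values which make the current output coordinate or one of the $\rho^t_{n,j}$ zero. Then $A_k>0$ for all $k$. Since the $Z^t_{n,j}$ are nonnegative and $\sum_{n,j}\pi_{n,j}=J$, we also obtain

$$\sum_{t=p}^T\sum_{n,j}\pi_{n,j}Z^t_{n,j}\le JT+o(T). \tag{3.3}$$

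It remains to deduce growth. We estimate from both sides the sum

$$\Sigma_T\triangleq\frac12\sum_{t=p}^T\log\det\big((H^t)^\tau H^t\big)=\sum_{t=p}^T\sum_{k=t}^{t+J-1}\log d_{k,t}.$$

By Lemma 4 and (3.3),

$$\Sigma_T\ge\frac{JT}2\log\frac r{8\mathrm e^3}+\sum_{t=p}^T\sum_{n,j}\pi_{n,j}\log A_{t+j-1-\ell_n}-o(T).$$

Suppose the index $k$ occurs $n_k\geq1$ times in $\Sigma_T$. By the arithmetic–geometric mean inequality its terms contribute at most $n_k\log(A_k/(\alpha n_k))$. As $n_k=J$ with at most $2J$ exceptions,

$$\Sigma_T\le\sum_{t=p}^T\sum_{j=1}^J\log A_{t+j-1}-JT\log(\alpha J)+O(1).$$

Since $\sum_n\pi_{n,j}=1$, the two estimates give

$$\sum_{n,j}\pi_{n,j}\sum_{t=p}^T\big(\log A_{t+j-1}-\log A_{t+j-1-\ell_n}\big)\ge JT\log\gamma-o(T),\qquad\gamma\triangleq\alpha J\sqrt{\frac r{8\mathrm e^3}}.$$

The inner sum telescopes and is at most $p\max_{k<T+J}\log^+A_k+O(1)$. Consequently

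$$\gamma>1\quad\Longrightarrow\quad\limsup_{k\to\infty}A_k^{1/k}\ge\gamma^{1/p}. \tag{3.4}$$

Finally, $J\ge r/2$ gives $\gamma\ge\delta p\sqrt m/(8\mathrm e^{3/2})>\delta p\sqrt m/36$. Together with $A_k\le\alpha J\|\varphi_k\|$, this proves (2.4).

Q.E.D.

**Proof of Theorem 3.** Fix a Borel feedback law. Given $y_0,\dots,y_{k-1}$, the columns of $\theta_k-\hat\theta_k$ are independent $N(0,\eta^2P_k)$ vectors, with $\hat\theta_k,P_k$ as in (2.5). This follows by induction from Gaussian conditioning, since $\varphi_k$ and $u_{k-1}$ are functions of the past outputs (cf. Chen, Kumar and van Schuppen, 1989). Also $I\le P_k\le(k+1)I$, so $\varphi_k\ne0$ a.s. at every step. Hence

$$y_k=u_{k-1}+\hat\theta_k^\tau\varphi_k+A_k\nu_k,\qquad A_k=\eta(\varphi_k^\tau P_k\varphi_k)^{1/2}, \tag{3.5}$$

where $\nu_k$ is $N(0,I_m)$ and independent of the past. We shall use the fact that martingale differences $g_k$ with $\sum Eg_k^2/k^2<\infty$ satisfy $n^{-1}\sum_{k\le n}g_k\to0$ a.s. (Chow, 1965).

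(i) Put $\chi_k=\varphi_k^\tau P_k\varphi_k/\|\varphi_k\|^2$. By (2.5) and the Schwarz inequality, $\operatorname{tr}P_{k+1}\le\operatorname{tr}P_k+r-\chi_k$. Therefore $\sum_{k<n}\chi_k\le rn$.

The variable $l_k=\log(1+\|y_k\|^2/\|\varphi_k\|^2)$ has conditional mean at most $\eta^2m\chi_k$, and second moment $O(\log^2(k+2))$. Thus the sums $E_j=l_{jp}+\dots+l_{jp+p-1}$ satisfy

$$\limsup_{n\to\infty}\frac1n\sum_{j<n}E_j\le(\eta mp)^2\le0.64\quad\text{a.s.}$$

The quantity $\|\varphi_{jp}\|^2+\sum_{i=jp}^{k-1}\|y_i\|^2$ dominates $\|\varphi_k\|^2$, so it grows at step $k$ by a factor at most $\exp l_k$. Hence $\|\varphi_{(j+1)p}\|^2\le(\mathrm e^{E_j}-1)\|\varphi_{jp}\|^2$. The function $\log(\mathrm e^E-1)$ is increasing and concave, so

$$\limsup_{n\to\infty}\frac1n\log\|\varphi_{np}\|^2\le\log(\mathrm e^{0.64}-1)<0\quad\text{a.s.}$$

(ii) The matrix $P_k$ is the same function of the regressors as it would be if they were deterministic. In that case, writing $\theta_i$ as a sum of independent increments shows that the least prediction variance, divided by $\eta^2$, is

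$$\varphi_k^\tau P_k\varphi_k=\min_{g_0,\dots,g_{k-1}}\sum_{t=0}^k\Big\|\varphi_k-\sum_{i=t}^{k-1}g_i\varphi_i\Big\|^2\ge\sum_{t\in\mathcal T_k}d_{k,t}^2.$$

Thus $A_k\ge\alpha\sum_{t\in\mathcal T_k}d_{k,t}$ with $\alpha=\eta/\sqrt J$.

Define $Z^t_{n,j}$ as before. The standard normal density is below $1/2$. Hence all $\rho^t_{n,j}\ne0$ a.s., and, given the earlier scalar coordinates, each $Z^t_{n,j}$ has mean at most $1$ and a uniformly bounded second moment. So (3.3) holds a.s.

The derivation of (3.4) used only these facts and the lower bound on $A_k$. Now $\gamma\ge\eta mp/(4\mathrm e^{3/2})>1$ and $A_k\le\eta\sqrt{k+1}\,\|\varphi_k\|$, and the assertion follows.

Q.E.D.

## § 4. Proof of Lemmas

**Proof of Lemma 1.** Put $f_n=\det(I-T_n^\tau T_n)$, $f_{-1}=1$ and $\kappa_n=f_n/f_{n-1}$. We show by induction that

$$\|T_n\|_{op}<1,\qquad\kappa_n^2\ge1-2\sum_{i\le n}\|\zeta_i\|^2. \tag{4.1}$$

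For $n=0$ this follows from $\kappa_0=1-\|\zeta_0\|^2$. For $n\ge1$, split off the first column and the last block row:

$$T_n=\begin{pmatrix}b&A\\z_n&C\end{pmatrix},\qquad(b\ \ A)=(T_{n-1}\ \ 0),\qquad\begin{pmatrix}A\\C\end{pmatrix}=\begin{pmatrix}0\\T_{n-1}\end{pmatrix}.$$

Here $A$ is $T_{n-2}$ bordered by zeros, and $A=0$ if $n=1$. By the induction hypothesis, the matrices

$$S=I-(b\ \ A)^\tau(b\ \ A),\qquad U=I-A^\tau A,\qquad U-C^\tau C$$

are positive definite, with determinants $f_{n-1}$, $f_{n-2}$ and $f_{n-1}$. Hence $L=I_m-CU^{-1}C^\tau$ satisfies $0<L\le I$ and $\det L=\kappa_{n-1}$. In particular $L\ge\kappa_{n-1}I$.

Define $\hat z_n=-CU^{-1}A^\tau b$, and let $Z=(z_n\ \ C)$. Then $I-T_n^\tau T_n=S-Z^\tau Z$. The Schur complement of $U$ in $S$ equals $\kappa_{n-1}$, so block inversion of $S$ gives

$$I_m-ZS^{-1}Z^\tau=L-\zeta_n\zeta_n^\tau/\kappa_{n-1}.$$

The right side is positive definite, because $\|\zeta_n\|^2\le1/4<\kappa_{n-1}^2$. Therefore $\|T_n\|_{op}<1$. Taking determinants,

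$$\kappa_n=\kappa_{n-1}-\zeta_n^\tau L^{-1}\zeta_n\ge\kappa_{n-1}-\|\zeta_n\|^2/\kappa_{n-1}>0.$$

Squaring gives (4.1).

Q.E.D.

**Proof of Lemma 2.** For $x\in\mathbb C^r$ with blocks $x^1,\dots,x^p\in\mathbb C^m$, and $\omega\in\Omega$, write

$$X_{\ell,\omega}(x)=\sum_{i=1}^\ell\mathrm e^{-\mathrm i\omega i}x^i,\qquad X_\omega=X_{p,\omega},\qquad\|x\|_\omega^2=\|X_\omega(x)\|^2+\frac1p\sum_{\ell<p}\|X_{\ell,\omega}(x)\|^2.$$

Each $\|\cdot\|_\omega$ is a norm. By Parseval's identity,

$$\frac1p\sum_\omega\|X_\omega(x)\|^2=\|x\|^2,\qquad\frac1p\sum_\omega\|x\|_\omega^2\le2\|x\|^2. \tag{4.2}$$

Let block $j$ be good. The block Hankel matrix $\mathcal H=(z_{i+n})_{0\le i<p,\ 0\le n<3p}$ is a submatrix of $T_{4p-1}$ with its columns reversed, so $\|\mathcal H\|_{op}\le1$. Up to the order of their blocks, its columns are the regressors formed from $z$ at the times in $I_j$.

The probe $s$ contributes $p^{-1}\sum_\omega\mathrm e^{\mathrm i\omega n}q_{j,\omega}^\tau X_\omega(x)$ to $x^\tau\varphi_{t_j+n}/a_j$. This sequence has energy at most $\|x\|^2$ per period. By (2.11),

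$$\Big(\sum_{k\in I_j}|x^\tau\varphi_k|^2\Big)^{1/2}\le(\sqrt3+\varepsilon)a_j\|x\|,$$

which proves (2.13).

We next show that a good block measures $q_{j,\omega}^\tau X_\omega(x)$ at all frequencies at once. Let $\mathbf 1$ be the indicator of $\{0,\dots,p-1\}$, and put $\beta=p^{-2}\,\mathbf 1*\mathbf 1$ and $g=\mathbf 1*\beta$. Then

$$\sum_n\beta_n=1,\qquad\sum_n\beta_n^2\le\frac1p,\qquad\sum_n(\beta_{n+1}-\beta_n)^2=\frac2{p^3}.$$

The sequence $g$ is nonnegative, is supported in $[0,3p-3]$, and sums to $1$ on each residue class modulo $p$. Define

$$F_{j,\omega}(x)=a_j^{-1}\sum_ng_n\mathrm e^{-\mathrm i\omega n}x^\tau\varphi_{t_j+p+n}.$$

Parseval's identity, followed by the Schwarz inequality in each residue class, gives

$$\frac1p\sum_\omega|F_{j,\omega}(x)|^2\le a_j^{-2}\sum_{k\in I_j}|x^\tau\varphi_k|^2. \tag{4.3}$$

The sum of $\mathrm e^{-\mathrm i\omega n}s_n$ over any $p$ consecutive $n$ is $q_{j,\omega}$. Substituting (2.11), we therefore get

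$$F_{j,\omega}(x)=q_{j,\omega}^\tau X_\omega(x)+\varepsilon\sum_{\ell=1}^p\mathrm e^{-\mathrm i\omega\ell}(x^\ell)^\tau h_\ell,$$

$$h_\ell=\sum_{i=0}^{p-1}\sum_{n=0}^{3p-1}\beta_{n-p+\ell}\,\mathrm e^{-\mathrm i\omega(i+n)}z_{i+n}.$$

From $\|\mathcal H\|_{op}\le1$ and the bounds on $\beta$, we have $\|h_\ell\|\le1$ and $\|h_{\ell+1}-h_\ell\|\le\sqrt2/p$. Summation by parts now yields

$$|F_{j,\omega}(x)-q_{j,\omega}^\tau X_\omega(x)|\le\varepsilon\Big(\|X_\omega(x)\|+\frac{\sqrt2}p\sum_{\ell<p}\|X_{\ell,\omega}(x)\|\Big)\le\sqrt3\,\varepsilon\|x\|_\omega. \tag{4.4}$$

In particular $|F_{j,\omega}(x)|\le2\|x\|_\omega$.

We now choose the directions. At each frequency we probe where the uncertainty is largest, as in sequential design of experiments (Wynn, 1970). For $\mathbf x=(x_1,\dots,x_B)\in(\mathbb C^r)^B$ and $1\le j\le B+1$, consider the positive definite Hermitian form

$$G_{j,\omega}(\mathbf x)=\varepsilon^2\|x_1\|_\omega^2+B\sum_{i<B}\|x_{i+1}-x_i\|_\omega^2+\sum_{i<j,\ i\ \rm good}|F_{i,\omega}(x_i)|^2.$$

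A dual Hilbert norm is again a Hilbert norm. Hence there is a real symmetric matrix $\Pi_{j,\omega}$ with

$$q^\tau\Pi_{j,\omega}q=\max\{|q^\tau X_\omega(x_1)|^2:\ G_{j,\omega}(\mathbf x)\le1\},\qquad q\in\mathbb R^m.$$

It is known before block $j$, and $0\le\Pi_{j+1,\omega}\le\Pi_{j,\omega}\le\varepsilon^{-2}I$. Complex conjugation shows that $\Pi_{j,-\omega}=\Pi_{j,\omega}$. Take $q_{j,\omega}=q_{j,-\omega}$ to be a unit eigenvector for its largest eigenvalue.

If block $j$ is good, (4.4) and the Schwarz inequality give

$$|q_{j,\omega}^\tau X_\omega(x_1)|\le\sqrt3\,\varepsilon\|x_1\|_\omega+2\|x_j-x_1\|_\omega+|F_{j,\omega}(x_j)|\le\big(8G_{j+1,\omega}(\mathbf x)\big)^{1/2}.$$

It follows that

$$\operatorname{tr}(\Pi_{j,\omega}-\Pi_{j+1,\omega})\ge q_{j,\omega}^\tau(\Pi_{j,\omega}-\Pi_{j+1,\omega})q_{j,\omega}\ge\lambda_{\max}(\Pi_{B+1,\omega})-8.$$

Since $\operatorname{tr}\Pi_{1,\omega}\le256m$ and at least $32m$ blocks are good, $\Pi_{B+1,\omega}\le16I$.

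Taking $q$ along the real part and then along the imaginary part of $X_\omega(x_1)$, we obtain

$$\|X_\omega(x_1)\|^2\le32\,G_{B+1,\omega}(\mathbf x).$$

Average this over $\omega$ and use (4.2) and (4.3). The result is $\|x_1\|^2\le\frac14\|x_1\|^2+64\{\cdots\}$, with the braces as in (2.14). This proves (2.14).

Q.E.D.

**Proof of Lemma 3.** Put $\tilde\theta_k=\theta_k-\hat\theta_k$ and $e_k=\|\xi_k\|/M_k$. We have $\xi_k=\tilde\theta_k^\tau\varphi_k+v_k$ and $\|v_k\|/M_k\le\Delta/\sqrt p$. Therefore

$$\Big\|\tilde\theta_k-\frac{\varphi_k\xi_k^\tau}{M_k^2}\Big\|^2\le\|\tilde\theta_k\|^2-e_k^2+\frac{2e_k\Delta}{\sqrt p}\le\|\tilde\theta_k\|^2-\frac{e_k^2}2+\frac{2\Delta^2}p.$$

Let

$$S_k=\Big(\|\tilde\theta_k\|^2+\frac12\sum_{i<k}e_i^2+\frac{2(N-k)\Delta^2}p\Big)^{1/2}.$$

The triangle inequality gives $S_{k+1}\le S_k+\|w_{k+1}\|$. Now $S_0\le101B\Delta$, and the variation over the cycle is at most $5B\Delta$. So $S_k\le106B\Delta$ for $k\le N$. This proves the first part of (2.15), and also

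$$\sum_{k<N}e_k^2\le2(106B\Delta)^2\le10^{-4}m. \tag{4.5}$$

We count the blocks that are not good. Let $k=t_j+n$ with $n\le4p$ and $\sum_{i<n}\|\zeta_i\|^2\le1/4$. The probe has energy $4$ on the block, and $\sum_{i<n}\|z_i\|^2\le1$ by Lemma 1. Hence $\|\varphi_k\|^2\le a_j^2+(2+\varepsilon)^2a_j^2$, and

$$M_k\le3a_j. \tag{4.6}$$

In a block that is not good, (4.6) holds up to and including the time $k^*$ at which the sum of the $\|\zeta_i\|^2$ first exceeds $1/4$. Such a block contributes more than $\varepsilon^2/36>10^{-4}$ to (4.5). So at least $32m$ blocks are good, and (2.14) holds.

Let $\vartheta_j^*=\theta_{t_j}$. For $k\in I_j$, its residual in (2.12) is $\sum_{i=t_j+1}^kw_i^\tau\varphi_k+v_k$. By the Minkowski inequality and (2.13), the residuals on a good block have total norm at most

$$2a_j\cdot4\Delta+\sqrt{3p}\,\sigma\le10a_j\Delta.$$

Thus $Q(\vartheta^*)\le16B^2\Delta^2+100B\Delta^2\le20B^2\Delta^2$.

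Since $\hat\vartheta$ minimizes $Q$, the homogeneous quadratic part of $Q$, evaluated at $\vartheta^*-\hat\vartheta$, equals $Q(\vartheta^*)-Q(\hat\vartheta)\le Q(\vartheta^*)$. Applying (2.14) to each column gives

$$\|\theta_0-\hat\vartheta_1\|\le\sqrt{2000}\,B\Delta\le45B\Delta.$$

As $\|\theta_N-\theta_0\|\le5B\Delta$, the second part of (2.15) follows.

We turn to (2.16). Whenever $c_k=0$,

$$M_{k+1}^2\le(1+e_k^2)M_k^2. \tag{4.7}$$

In a block that is not good, (4.6) would also hold at $k^*+1$ if $\xi_{k^*}$ were replaced by zero. Therefore

$$M_{k^*+1}\le3a_j(1+e_{k^*})\le5a_j\exp(e_{k^*}^2/2).$$

After that time (4.7) applies. So within any block $M_k$ grows by a factor at most $5\exp(\frac12\sum e_i^2)$, the sum being over the block. With (4.5) and (4.7), this gives the first part of (2.16).

Divide the last $Bp$ steps into $B$ intervals $[t,t+p)$, and let $E$ be the sum of the $e_k^2$ over one of them. By (4.7),

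$$\|\varphi_{t+p}\|^2=\sum_{k=t}^{t+p-1}e_k^2M_k^2\le E\,\mathrm e^EM_t^2\le\tfrac1{100}\,\mathrm e^{101E}M_t^2.$$

Hence $M_{t+p}\le\max\{\Lambda,\ \frac1{10}\mathrm e^{51E}M_t\}$. Combining all blocks and intervals,

$$M_N\le\exp\Big(51\sum_{k<N}e_k^2\Big)\max\{2^{-B}M_0,\ \Lambda\}.$$

By (4.5), this implies the second part of (2.16).

Q.E.D.

**Proof of Lemma 4.** Let $D_j(n)$ be the Gram determinant of the first $j$ columns of $H$ restricted to the first $n$ rows, with $D_0(n)=1$.

Suppose that $D_{j-1}(n)>0$ for $n\ge j-1$. Then the fit of column $j$ on $j-1$ rows is exact, and on $n\ge j$ rows its residual sum of squares is $D_j(n)/D_{j-1}(n)$.

By the standard recursive least squares identity, adding row $i$ increases the residual sum by $\rho_{i,j}^2/(1+\psi^\tau G^{-1}\psi)$. Here $\psi^\tau=(h_{i,1},\dots,h_{i,j-1})$, and $G$ is the Gram matrix of the first $j-1$ columns on the first $i-1$ rows. The denominator equals $D_{j-1}(i)/D_{j-1}(i-1)$. Hence

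$$\frac{D_j(n)}{D_{j-1}(n)}=\sum_{i=j}^n\rho_{i,j}^2\,\frac{D_{j-1}(i-1)}{D_{j-1}(i)}. \tag{4.8}$$

By induction, $D_j(n)>0$ for all $n\ge j$.

Keep the last $L$ terms of (4.8), where $1\le L\le n-j+1$, and apply the arithmetic–geometric mean inequality. The determinant ratios telescope, and we obtain

$$\begin{aligned}\log D_j(n)\ge{}&\log L+\frac2L\sum_{i=n-L+1}^n\log|\rho_{i,j}|\\&+\Big(1-\frac1L\Big)\log D_{j-1}(n)+\frac1L\log D_{j-1}(n-L).\end{aligned} \tag{4.9}$$

To iterate (4.9), introduce an auxiliary Markov chain with $n_J=r$. Given $n_j$, put

$$g_j=n_j-j+1,\qquad L_j=\lceil g_j^2/(2r)\rceil.$$

Let $n_{j-1}=n_j-L_j$ with probability $1/L_j$, and $n_{j-1}=n_j$ otherwise. Then $1\le L_j\le g_j\le r$ for $1\le j\le J$. Iteration gives

$$\log D_J(r)\ge\sum_{j=1}^JE\log L_j+2\sum_{n,j}\pi_{n,j}\log|\rho_{n,j}|,\qquad\pi_{n,j}\triangleq E\big[L_j^{-1}I_{\{n_j-L_j<n\le n_j\}}\big].$$

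These weights have the required properties, so it remains to bound $E\log L_j$.

Write $g=g_j$ and $L=L_j$. The next value $g_{j-1}$ is $g+1-L$ or $g+1$, and $L-1\le g^2/(2r)\le g/2$. Therefore

$$E\Big[\frac1{g_{j-1}}\,\Big|\,g_j\Big]=\frac1g\Big(1+\frac{L-1}{(g+1)(g+1-L)}\Big)\le\frac1g\Big(1+\frac1r\Big).$$

Since $g_J\ge r/2$ and $J-1\le r/2$, we get $E(1/g_j)\le2\sqrt{\mathrm e}/r$ for all $j\ge1$. By Jensen's inequality,

$$E\log L_j\ge2E\log g_j-\log(2r)\ge\log\frac r{8\mathrm e}.$$

Q.E.D.

## § 5. Conclusion

For autoregressive systems with $m$ outputs, order $p$, known input gain and unit delay, the largest drift speed that feedback can tolerate is $1/(p\sqrt m)$ up to absolute constants. At sufficiently small multiples of this speed, the loop can generate the richness that tracking theory assumes, whatever the size of the parameters. For noise-free systems with Gaussian random walk parameters, the critical standard deviation per entry is of order $1/(mp)$.

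The constants in (1.2) are far apart, and we have not tried to optimize them. The regulator is not meant as a practical design, since its initial transient can be large and our bound on $K_2$ is exponential in $m$. The results do not cover unknown input coefficients or longer delays, and Theorem 1 does not cover a drift that is small only in the long-run average.
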